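# Quadratic Growth and a Sharp Error Bound for Multistage and Risk-Averse Models with Fixed Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known criteria for strong convexity of recourse models require two stages, complete recourse and a right-hand side that is random in every row. This paper establishes growth at the optimum without these restrictions. For a multistage stochastic linear program with random right-hand side, every cost vector outside finitely many hyperplanes yields a unique optimal policy and quadratic growth. The hyperplanes depend only on the constraint matrix, and the noise only needs a first moment and a positive isoperimetric profile. If the noise has densities bounded above and below on convex bodies, a global error bound holds for *every* cost vector. Its exponent is one plus the number of random variables, and this is sharp. We extend the results to the conditional value-at-risk and, for two stages, obtain quadratic growth for all law-invariant convex risk measures on $L^p$. An application is stability in the $p$-th Wasserstein distance with the optimal exponent $p/(p+1)$.

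## 1 Introduction

Schultz [Sc94] studied the expected recourse function
$$x\mapsto \mathbb E\,\varphi(z-x),\qquad \varphi(t)=\min\{q^\top y \mid Wy=t,\ y\ge0\}.$$
Under complete recourse and strict dual feasibility, he proved that it is strongly convex in regions where $z$ has a density bounded from below. Claus, Schultz and Spürkel [CSS18] treated deviation measures. Claus and Spürkel [CS18] reached the conditional value-at-risk and distortion risk measures, assuming $q>0$ and a bound on the value-at-risk; see [CS21] for improved constants. A main purpose of these results is quadratic growth at the optimum, which drives the stability theory of optimal solutions [Sh94, RS96].

The criteria have three limitations. Every row must be random, although most models mix random demands with deterministic capacity or balance constraints. The solution must be known to lie in a given region. Finally, there are only two stages. Beyond this setting, stability results typically concern optimal values or approximate solutions, or involve an unknown growth function [HRS06, RW07].

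A deterministic linear program poses no such difficulty. Hoffman's theorem [Ho52] gives growth for every instance, and the solution is unique unless the cost vector lies on one of finitely many hyperplanes. We prove the stochastic counterparts of both facts.

### 1.1 On growth in multistage models

Let $z_2,\dots,z_T$ be independent random vectors with laws $\mu_t$, and put $z=(z_2,\dots,z_T)$. A *policy* is an integrable random vector $x=(x_1,\dots,x_T)$ in which $x_1\in\mathbb R^{n_1}$ is deterministic and $x_t\in\mathbb R^{n_t}$ is a Borel function of $z_2,\dots,z_t$. For $A=(A_1,\dots,A_T)\in\mathbb R^{m\times n}$ and $c=(c_1,\dots,c_T)$, consider
$$v^*=\min\{\mathbb E\,c^\top x \mid Ax\ge b(z)\text{ almost surely}\}.\tag{1}$$
Equations and sign constraints are included among the rows. Any number of rows may be deterministic, and the right-hand sides of different stages may be dependent.

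Norms are Euclidean, and $B^r$ is the open $r$-neighbourhood of $B$. The boundary measure and the isoperimetric profile of a probability measure $\mu$ are
$$\mu^+(B)=\liminf_{r\downarrow0}\frac{\mu(B^r)-\mu(B)}r,\qquad I_\mu(p)=\inf\{\mu^+(B)\mid p\le\mu(B)\le1-p\},\quad 0\le p\le\tfrac12 .$$
We use the following conditions.

- **A1** If $Ax\ge0$ and $c^\top x\le0$, then $x=0$. (Bounded level sets)
- **A2** The map $b$ is $L$-Lipschitz, $\mathbb E\|z\|<\infty$, and a feasible policy exists.
- **A3** $I_{\mu_t}(p)>0$ for all $t$ and $p>0$. (Positive profile)
- **A4** There are $\iota>0$ and $s_t\ge1$ with $I_{\mu_t}(p)\ge\iota\,p^{1-1/s_t}$ for all $t$ and $p>0$. (Isoperimetric dimension)

A3 holds if each $\mu_t$ is concentrated on a connected open set and has a density that is locally bounded away from zero there. This covers normal, lognormal and Student laws. A4 holds if each $\mu_t$ has a density bounded above and below on a convex body in $\mathbb R^{s_t}$. Both facts are verified in the appendix.

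Put $S=s_2+\dots+s_T$ and $\vartheta_k(r)=\min\{r,r^k\}$. Let $F(x_1)$ be the optimal value of (1) when the first-stage decision is fixed at $x_1$.

**Theorem 1.** *There is a finite set $\mathcal G\subset\mathbb R^n\setminus\{0\}$, depending only on $A_1,\dots,A_T$, such that the following holds under A1–A3.*

*(i) (Quadratic growth) If $c^\top w\ne0$ for all $w\in\mathcal G$, then (1) has an almost surely unique optimal policy $x^*$, and every feasible policy $x$ satisfies*
$$\mathbb E\,c^\top x-v^*\ge\kappa\,\mathbb E\,\vartheta_2(\|x-x^*\|).$$

*(ii) (Error bound) Assume A4 and let $c$ be arbitrary. For every feasible policy $x$ there is an optimal policy $x^*$ with*
$$\mathbb E\,c^\top x-v^*\ge\kappa\,\mathbb E\,\vartheta_{S+1}(\|x-x^*\|).$$

*(iii) (Strong convexity) $F$ is strongly convex near every point $x_1$ at which it is differentiable and $\nabla F(x_1)^\top w_1\ne c^\top w$ for all $w\in\mathcal G$ with $w_1\neq0$.*

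*The constants $\kappa>0$ depend only on $A$, $c$, $L$ and lower bounds for the profiles $I_{\mu_t}$.*

Three remarks are in order.

Firstly, the theorem needs no form of complete recourse and no knowledge of where the solution lies. Parts (i) and (ii) are global and concern the entire policy.

Secondly, any convex function grows quadratically at its minimiser after almost every linear perturbation [DL11]. The exceptional null set in that statement depends on the function, and the constant is uncontrolled. In (i), one finite family of hyperplanes serves all distributions, and the constant is uniform. When a two-stage objective happens to be piecewise polynomial, an error bound also follows from [Li13], with an exponent that can be exponential in the number of decision variables. The exponent in (ii) does not depend on that number.

Thirdly, the theorem has limits. Costs and matrices are deterministic, and the constants may deteriorate very quickly with $T$. On the exceptional hyperplanes, (iii) does not replace the criteria of [Sc94, CS18].

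**Example 1 (The exponent is sharp).** Let $z_t$ be uniform on $[0,1]^{s_t}$. Minimise $\mathbb E\,x_T$ subject to $x_T\ge x_1\ge0$ and to $x_T$ being at least every component of $z$. Intermediate decisions are fixed at zero. Then
$$F(x_1)=\frac{S+x_1^{S+1}}{S+1}\qquad(0\le x_1\le1).$$
So $S+1$ cannot be lowered in (ii), and the condition on $c$ cannot be dropped from (i).

**Example 2 (Isoperimetry is needed).** Let $B$ be closed with $\mu(B)=1-\lambda\in(0,1)$. Take the newsvendor objective $F(x)=\lambda x+\mathbb E\,(b(z)-x)_+$ with $b(z)=\operatorname{dist}(z,B)$. It is minimal at $0$, and
$$F(x)-F(0)=\int_0^x\big(\mu(B^r)-\mu(B)\big)\,dr\qquad(x\ge0).$$
The constant in (i) is therefore at most $\mu^+(B)$. If $B$ has positive distance from the rest of the support, even uniqueness fails. As $\mu$ varies, this happens for every $\lambda$.

### 1.2 Critical slopes

The proof shows that, in each direction, a cost-to-go function has positive curvature unless its slope is close to a finite set of *critical slopes*. Expectation could create new flat pieces by averaging different critical slopes. Isoperimetry prevents this: regions of the sample space with different slopes have a common boundary of definite size, and that boundary moves when the decision does.

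Our first tool is an exchange inequality, which adapts known ideas. It is modelled on the proximity argument of Cook, Gerards, Schrijver and Tardos [CGST86] and on discrete convexity [Mu03]. Bounds of this kind that do not depend on the number of scenarios appear in [AH07, CEPVW20], and in [RWW18] for assemble-to-order systems. The Lipschitz estimate in Lemma 3(iii) belongs to this circle of results and serves here only as a tool. A Cheeger-type inequality is used to obtain strong concavity in semi-discrete optimal transport in [KMT19]. The new step is to propagate critical slopes and their curvature bounds through all stages.

## 2 Joint properties of the cost-to-go functions

Let $\mathcal B_t$ be the set of $L$-Lipschitz maps from $(z_{t+1},\dots,z_T)$ to $\mathbb R^m$, so that $\mathcal B_T=\mathbb R^m$. Set $Q_T(b)=0$ if $b\le0$ and $Q_T(b)=\infty$ otherwise. Define recursively, for $b\in\mathcal B_t$,
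$$F_t(y;b)=c_t^\top y+Q_t(b-A_ty),\qquad V_t(b)=\min_yF_t(y;b),$$
and, for $b\in\mathcal B_{t-1}$,
$$Q_{t-1}(b)=\mathbb E\,V_t\big(b(z_t,\cdot)\big).$$
Under A1 these functions are convex and lower semicontinuous, with values in $(-\infty,\infty]$, and $F_t(\cdot\,;b)$ has bounded level sets (see the appendix).

### 2.1 An exchange inequality

This subsection uses neither feasibility nor A3 and A4.

**Definition 1.** Let $\mathcal N\subset\mathbb R^k$ be finite and $\delta\ge0$. A pair of functions $G,\tilde G:\mathbb R^k\to(-\infty,\infty]$ is *$\delta$-exchangeable for $\mathcal N$* if
$$G(x+u)+\tilde G(\tilde x-u)\le G(x)+\tilde G(\tilde x)\tag{2}$$
whenever
$$a^\top u\le\big(a^\top(\tilde x-x)-\delta\big)_+\quad\text{for all }a\in\mathcal N.\tag{3}$$
We call $G$ *exchangeable* if the pair $(G,G)$ is $0$-exchangeable.

The property is preserved by enlarging $\mathcal N$, by integration, and by adding the same linear function to both members. Under a linear substitution $x=My$, the set $\mathcal N$ is replaced by $M^\top\mathcal N$.

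**Lemma 2.** *There are finite sets $\mathcal N_t\subset\mathbb R^m$, depending only on $A$, with the following property. If $b,\tilde b\in\mathcal B_t$ and $\|b-\tilde b\|\le\delta$ almost surely, then the pairs $\big(Q_t(b+\cdot),Q_t(\tilde b+\cdot)\big)$ and $\big(V_t(b+\cdot),V_t(\tilde b+\cdot)\big)$ are $\delta$-exchangeable for $\mathcal N_t$.*

*Proof.* For $Q_T$, take the coordinate vectors and their negatives. By (3), each coordinate of $b+x+u$ and of $\tilde b+\tilde x-u$ lies between the corresponding coordinates of $b+x$ and $\tilde b+\tilde x$. This gives (2). The step from $V_t$ to $Q_{t-1}$ is an integration, so it remains to treat partial minimisation.

Let $U(x,y)$ and $\tilde U(x,y)$ be $\delta$-exchangeable for vectors $(a_i,\bar a_i)$. Let $\mathcal N$ consist of the sums $\sum\lambda_ia_i$, where $\lambda$ ranges over the vertices of the polytope
$$\Big\{\lambda\ge0\ \Big|\ \sum\lambda_i=1,\ \sum\lambda_i\bar a_i=0\Big\}.$$
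Suppose that (3) holds for $\mathcal N$. Given $y$ and $\tilde y$, put
$$r_i=\big(a_i^\top(\tilde x-x)+\bar a_i^\top(\tilde y-y)-\delta\big)_+ .$$
For each vertex $\lambda$, with $a=\sum\lambda_ia_i$, we have
$$\sum\lambda_ir_i\ge\big(a^\top(\tilde x-x)-\delta\big)_+\ge a^\top u.$$
By Farkas' lemma there is $v$ with $a_i^\top u+\bar a_i^\top v\le r_i$ for all $i$. Hence
$$U(x+u,y+v)+\tilde U(\tilde x-u,\tilde y-v)\le U(x,y)+\tilde U(\tilde x,\tilde y).$$
Minimising over $y$ and $\tilde y$ proves (2) for the marginal functions. ∎

Fix a finite set $\mathcal N\subset\mathbb R^k$ and add the coordinate vectors to it. For $d\ne0$, consider the cone of all $v$ such that, for each $a\in\mathcal N$, the number $a^\top v$ is zero or has the sign of $a^\top d$. These cones are pointed and polyhedral, and there are finitely many of them. The unit vectors on their extreme rays form the *test set* $\mathcal E$ of $\mathcal N$. Carathéodory's theorem gives a *conformal decomposition*
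$$d=\sum_j\ell_je_j,\qquad \ell_j>0,\quad e_j\in\mathcal E,$$
with at most $k$ terms, all in the cone of $d$.

**Lemma 3.** *Let $G,\tilde G$ be proper, convex and lower semicontinuous, and let $d=\sum\ell_je_j$ be a conformal decomposition.*

*(i) $\|d-\theta e_j\|<\|d\|$ for $0<\theta\le\ell_j$.*

*(ii) If $G$ is exchangeable and finite at $x$ and $x+d$, then for $0\le\theta\le\ell_j$,*
$$G(x+\ell_je_j)-G(x+\theta e_j)\le G(x+d)-G\big(x+d-(\ell_j-\theta)e_j\big),\tag{4}$$
*and all four terms are finite.*

*(iii) If $(G,\tilde G)$ is $\delta$-exchangeable and $G$ has a minimiser, then every minimiser of $\tilde G$ is within distance $C\delta$ of a minimiser of $G$. Here $C$ depends only on $\mathcal N$.*

*Proof.* Part (i) holds because, in each coordinate, the $e_j$ have a common sign.

Choose $K>0$ such that $Ka^\top e\ge1$ whenever $a\in\mathcal N$, $e\in\mathcal E$ and $a^\top e>0$. If $a^\top e_j>0$, then $a^\top d\ge\ell_ja^\top e_j$. So (3) holds for $\tilde x-x=d$ and $u=\theta e_j$ whenever $0\le\theta\le\ell_j-K\delta$.

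For (ii), take $\delta=0$ and $u=\ell_je_j$. Then (2) and convexity give finiteness. Applying (2) to the points $x+\theta e_j$ and $x+d$ with $u=(\ell_j-\theta)e_j$ gives (4).

For (iii), let $\tilde x$ minimise $\tilde G$, let $x$ be the nearest minimiser of $G$, and decompose $d=\tilde x-x$. If some $\ell_j>K\delta$, then (2) shows that $x+(\ell_j-K\delta)e_j$ also minimises $G$. This contradicts (i). Hence $\|d\|\le kK\delta$. ∎

### 2.2 Curvature along lines

For a convex function $\psi$ of one variable, $\psi'$ denotes the right derivative. A *modulus* is a nondecreasing, left-continuous function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$.

**Definition 2.** Let $\Sigma\subset\mathbb R$ be finite and nonempty. A convex function $\psi:\mathbb R\to(-\infty,\infty]$ is *$(\Sigma,\omega)$-curved* if, in the interior of its domain,
$$\psi'\in\operatorname{conv}\Sigma\qquad\text{and}\qquad\psi''\ge\omega\big(\operatorname{dist}(\psi',\Sigma)\big)\ \text{ almost everywhere}.\tag{5}$$
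It has *order* $k\ge1$ if $\omega(r)=\kappa r^{1-1/k}$ for $r>0$, with some $\kappa>0$. It has *order $0$* if $\psi'$ takes values in $\Sigma$; in that case (5) holds for every modulus.

Enlarging $\Sigma$ preserves (5). Suppose that the slopes of a $(\Sigma,\omega)$-curved function on an open segment of length $\ell$ lie in $J=[\lambda_0,\lambda_1]$. Integration gives
$$J\cap\operatorname{conv}\Sigma\ne\emptyset,\qquad\lambda_1-\lambda_0\ge\ell\,\omega\big(\operatorname{dist}(J,\Sigma)\big).\tag{6}$$
Conversely, apply (6) to $J=[\psi'(\tau),\psi'(\tau+\ell)]$ and let $\ell\downarrow0$. This recovers (5), even at *every* interior point if $\psi''$ is read as the lower right Dini derivative of $\psi'$. We use this reading from now on.

The central lemma states that averaging creates no new critical slopes, and that orders add.

**Lemma 4.** *Let $z$ have law $\mu$, and suppose that $I=\min\{1,I_\mu\}$ is positive on $(0,\frac12]$. Let $f(\tau,z)$ be Borel in $z$ and $(\Sigma,\omega)$-curved in $\tau$, with $\psi(\tau)=\mathbb Ef(\tau,z)\in(-\infty,\infty]$ well defined. Suppose that, for some $\Lambda>0$,*
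$$f'(\tau,z)\le f'(\tau+\varepsilon,\tilde z)\quad\text{whenever }\Lambda\|z-\tilde z\|\le\varepsilon\tag{7}$$
*and both derivatives are taken at interior points of the domains.*

*Then $\psi$ is $(\Sigma,\tilde\omega)$-curved, with $\tilde\omega$ depending only on $\Sigma,\omega,\Lambda$ and $I$. If the functions $f(\cdot,z)$ have order $k$ and $I(p)\ge\iota p^{1-1/s}$, then $\psi$ has order $k+s$, with a constant depending only on these data.*

*Proof.* For almost every $z$, the function $f(\cdot,z)$ is finite on the whole interior of the domain of $\psi$. Fix $\tau$ in that interior and put $g=f'(\tau,\cdot)$. The slopes are bounded, so $\psi'(\tau)=\mathbb Eg\in\operatorname{conv}\Sigma$. Write
$$H=\psi''(\tau),\qquad D=\operatorname{dist}(\mathbb Eg,\Sigma),\qquad\phi=\operatorname{dist}(g,\Sigma).$$
We may assume $D>0$. Let $R$ be the diameter of $\Sigma$, let $\gamma$ be its smallest gap, and let $M\in\operatorname{conv}\Sigma$ be a median of $g$. Put $B_\lambda=\{g>\lambda\}$ and $m(\lambda)=\min\{\mu(B_\lambda),1-\mu(B_\lambda)\}$. Then $\mathbb E|g-M|=\int m\,d\lambda$.

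There are two lower bounds for $H$. Fatou's lemma and (5) give
$$H\ge\mathbb E\,\omega(\phi).\tag{8}$$
By (7), we have $f'(\tau+\varepsilon,\cdot)>\lambda$ almost everywhere on $B_\lambda^{\varepsilon/\Lambda}$. Thus
$$\psi'(\tau+\varepsilon)-\psi'(\tau)\ge\int\big(\mu(B_\lambda^{\varepsilon/\Lambda})-\mu(B_\lambda)\big)\,d\lambda,$$
and Fatou's lemma yields
$$\Lambda H\ge\int I\big(m(\lambda)\big)\,d\lambda.\tag{9}$$

*General moduli.* We have
$$D\le\mathbb E\phi+\mathbb E|g-\mathbb Eg|\le\mathbb E\phi+2\int m\,d\lambda .$$
If $\mathbb E\phi\ge D/2$, then $\mu(\phi\ge D/4)\ge D/(4R)$. Otherwise $\int m\,d\lambda\ge D/4$. Since $m\le\frac12$ and $m$ vanishes outside $\operatorname{conv}\Sigma$, it follows that $m\ge D/(8R)$ on a set of length at least $D/4$. Therefore
$$H\ge\min\Big\{\frac D{4R}\,\omega\Big(\frac D4\Big),\ \frac D{4\Lambda}\,I\Big(\frac D{8R}\Big)\Big\}.$$
The left-continuous version of this bound defines $\tilde\omega$.

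*Order $k=0$.* Here $m$ is constant on each gap of $\Sigma$, and we can take $M\in\Sigma$. So $D\le\mathbb E|g-M|\le R\max m$. By (9),
$$\Lambda H\ge\gamma\,\iota\,(D/R)^{1-1/s}.$$

*Order $k\ge1$.* Put $q=(k+s)/(k+s-1)$, so that $q\le2$ and $q\le s/(s-1)$. We must show that $D\le CH^q$. Below, $s/(s-1)=\infty$ if $s=1$, and $0^0=0$.

The function $|g-M|$ is an integral over $\lambda$ of indicators of sets of measure $m(\lambda)$. Minkowski's inequality and (9) give
$$\|g-M\|_{s/(s-1)}\le\int m^{1-1/s}\,d\lambda\le CH.\tag{10}$$
Consequently
$$\operatorname{Var}g\le R^{2-q}\,\mathbb E|g-M|^q\le CH^q.$$

By (8), $\mathbb E\phi^{1-1/k}\le CH$. Since $\phi\le R$, this also gives $\mathbb E\phi\le CH$. Thus
$$\operatorname{dist}(M,\Sigma)\le\mathbb E\phi+\mathbb E|g-M|\le CH,$$
and (10) implies $\|\phi\|_{s/(s-1)}\le CH$. Hölder's inequality now improves the bound on $\mathbb E\phi$ to
$$\mathbb E\phi\le\big(\mathbb E\phi^{1-1/k}\big)^{k/(k+s-1)}\,\|\phi\|_{s/(s-1)}^{\,s/(k+s-1)}\le CH^q.$$

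Finally, define $\Theta(\lambda)=(\lambda-\sigma)(\sigma'-\lambda)$ on each gap $[\sigma,\sigma']$ of $\Sigma$. Then
$$\tfrac\gamma2\operatorname{dist}(\cdot,\Sigma)\le\Theta\le R\operatorname{dist}(\cdot,\Sigma).$$
Moreover, $\Theta(\lambda)+\lambda^2$ is the piecewise linear interpolant of $\lambda^2$ at the points of $\Sigma$, so it is convex. By Jensen's inequality,
$$\tfrac\gamma2D\le\Theta(\mathbb Eg)\le\mathbb E\,\Theta(g)+\operatorname{Var}g\le CH^q.\qquad∎$$

**Proposition 5.** *Under A1–A3, for each $t$ and $e\in\mathbb R^m$ there are a modulus $\omega$ and a finite nonempty set $\mathcal W_t(e)$ of vectors $(w_{t+1},\dots,w_T)$ with the following property. For all $b\in\mathcal B_t$, the function $\tau\mapsto Q_t(b+\tau e)$ is $(\Sigma_t(e),\omega)$-curved, where*
$$\Sigma_t(e)=\Big\{\sum_{j>t}c_j^\top w_j\ \Big|\ w\in\mathcal W_t(e)\Big\}.$$
*The set $\mathcal W_t(e)$ depends only on $A$ and $e$. Under A4 the order is $\sum_{j>t}s_j$, with a constant independent of $b$.*

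*Proof.* For $t=T$, take $\Sigma_T(e)=\{0\}$; the order is $0$. Suppose that the claim holds at stage $t$ for all directions, and fix $e$.

*Minimisation.* By Lemma 2, $U(\tau,y)=F_t(y;b+\tau e)$ is exchangeable for a set that depends only on $A$ and $e$. Let $W$ be the finite set of all $w$ such that $(1,w)$ is a positive multiple of one of its test vectors. Define
$$\mathcal W_{t-1}(e)=\{(w,w')\mid w\in W,\ w'\in\mathcal W_t(e-A_tw)\},\qquad\Sigma=\Sigma_{t-1}(e).$$
By induction, $U$ is $(\Sigma,\omega)$-curved along every line with direction $(1,w)$, $w\in W$, for a common modulus $\omega$.

Put $\psi(\tau)=V_t(b+\tau e)$. Let $[\tau,\tau+\ell]$ lie in the interior of its domain, and set $\lambda_0=\psi'(\tau)$ and $\lambda_1=\psi'(\tau+\ell)$. Choose points $P_0=(\tau,y_0)$ and $P_1=(\tau+\ell,y_1)$ at which $U$ equals $\psi$. A conformal decomposition of $P_1-P_0$ contains a term $\ell'(1,w)$ with $w\in W$ and $\ell/(n_t+1)\le\ell'\le\ell$.

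Let $\chi(\theta)=U(P_0+\theta(1,w))$. Since $U(\tau',\cdot)\ge\psi(\tau')$ for every $\tau'$, inequality (4) gives, for $0\le\theta\le\ell'$,
$$\chi(\theta)-\chi(0)\ge\psi(\tau+\theta)-\psi(\tau)\ge\lambda_0\theta,$$
$$\chi(\ell')-\chi(\theta)\le\psi(\tau+\ell)-\psi\big(\tau+\ell-(\ell'-\theta)\big)\le\lambda_1(\ell'-\theta).$$
So all slopes of $\chi$ on $(0,\ell')$ lie in $[\lambda_0,\lambda_1]$. Apply (6) to $\chi$ and let $\ell\downarrow0$. It follows that $\psi$ is $(\Sigma,\omega/(n_t+1))$-curved, with the same order. In the case of order $0$, every interval $[\lambda_0,\lambda_1]$ meets $\Sigma$, so $\psi'(\tau)\in\Sigma$.

*Expectation.* For $b\in\mathcal B_{t-1}$, put $f(\tau,z)=V_t(b(z,\cdot)+\tau e)$, where $z$ now stands for $z_t$. Choose $K>0$ such that $Ka^\top e\ge1$ for all $a\in\mathcal N_t$ with $a^\top e>0$.

Suppose that $KL\|z-\tilde z\|\le\varepsilon$. Apply Lemma 2 to $b(z,\cdot)$ and $b(\tilde z,\cdot)$ with $\delta=\varepsilon/K$. For $\theta>0$, condition (3) holds with $x=\tau e$, $\tilde x=(\tau+\varepsilon+\theta)e$ and $u=\theta e$. Hence
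$$f(\tau+\theta,z)+f(\tau+\varepsilon,\tilde z)\le f(\tau,z)+f(\tau+\varepsilon+\theta,\tilde z).$$
Letting $\theta\downarrow0$ gives (7) with $\Lambda=KL$. Lemma 4 completes the induction. ∎

### 2.3 From lines to growth

**Lemma 6.** *Let $G:\mathbb R^k\to(-\infty,\infty]$ be proper, convex, lower semicontinuous and exchangeable, with test set $\mathcal E$ and a nonempty set $\Psi$ of minimisers. Suppose that $G$ is $(\Sigma_e,\omega)$-curved along every line with direction $e\in\mathcal E$.*

*(i) Let $P$ be a coordinate projection such that $0\notin\Sigma_e$ whenever $Pe\neq0$. Then $G(x)-\min G\ge\kappa\,\vartheta_2(\|P(x-x^*)\|)$ for all $x$ and all $x^*\in\Psi$.*

*(ii) If the order is $S\ge1$, then $G(x)-\min G\ge\kappa\,\vartheta_{S+1}(\operatorname{dist}(x,\Psi))$ for all $x$.*

*(iii) If $G$ is differentiable at $x$ and $\nabla G(x)^\top e\notin\Sigma_e$ for all $e\in\mathcal E$, then $G$ is strongly convex near $x$.*

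*The constants $\kappa>0$ depend only on $k$, $\omega$ and the sets $\Sigma_e$.*

*Proof.* Let $G(x)<\infty$ and $x^*\in\Psi$. Decompose $x-x^*=\sum\ell_je_j$ conformally, and put $\psi(\theta)=G(x^*+\theta e_j)$ for an index $j$ to be chosen. Then $\psi'\ge0$ on $(0,\ell_j)$, and (4) gives
$$G(x)-\min G\ge\psi(\ell_j)-\psi(0)\ge\tfrac12\ell_j\,\psi'(\ell_j/2).\tag{11}$$

(i) Choose $j$ with $Pe_j\ne0$ and $\ell_j\ge\|P(x-x^*)\|/k$. Put $\Delta=\operatorname{dist}(0,\Sigma_{e_j})$. As long as $\psi'<\Delta/2$, we have $\psi''\ge\omega(\Delta/2)$. Hence
$$\psi'(\theta)\ge\min\{\Delta/2,\ \theta\,\omega(\Delta/2)\},$$
and (11) gives the claim.

(ii) Take $x^*$ nearest to $x$, and choose $j$ with $\ell_j\ge\|x-x^*\|/k$. By Lemma 3(i), no point $x^*+\theta e_j$ with $0<\theta\le\ell_j$ is optimal. So $\psi'>0$ on $(0,\ell_j)$.

Let $\Delta$ be the least positive element of $\Sigma_{e_j}$, which exists because $\psi'\in\operatorname{conv}\Sigma_{e_j}$. Write $\omega(r)=\kappa_0r^{1-1/S}$. As long as $\psi'\le\Delta/2$, we have $\operatorname{dist}(\psi',\Sigma_{e_j})\ge\psi'$. The nondecreasing function $(\psi')^{1/S}$ then has derivative at least $\kappa_0/S$ almost everywhere. Hence
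$$\psi'(\theta)\ge\min\{\Delta/2,\ (\kappa_0\theta/S)^S\},$$
and (11) applies again.

(iii) Subgradients at points near $x$ are close to $\nabla G(x)$. So there are $\Delta>0$ and a ball around $x$ such that, for each $e\in\mathcal E$, all the corresponding numbers $\xi^\top e$ lie in one interval at distance at least $\Delta$ from $\Sigma_e$.

Take $x_0,x_1$ in this ball, with subgradients $\xi_0,\xi_1$, and decompose $x_1-x_0=\sum\ell_je_j$. By (4), the slopes of $\theta\mapsto G(x_0+\theta e_j)$ on $(0,\ell_j)$ lie between $\xi_0^\top e_j$ and $\xi_1^\top e_j$. By (6),
$$(\xi_1-\xi_0)^\top(x_1-x_0)\ge\omega(\Delta)\sum\ell_j^2\ge\frac{\omega(\Delta)}k\|x_1-x_0\|^2.$$
Thus $\partial G$ is strongly monotone on the ball. ∎

*Proof of Theorem 1.* The functions $F_t(\cdot\,;b)$ are exchangeable for $-A_t^\top\mathcal N_t$. Let $\mathcal E_t$ be the corresponding test set, and define
$$\mathcal G=\big\{(0,\dots,0,e,w)\ \big|\ 1\le t\le T,\ e\in\mathcal E_t,\ w\in\mathcal W_t(-A_te)\big\},$$
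where $e$ occupies block $t$. By Proposition 5, the critical slopes of $F_t(\cdot\,;b)$ in direction $e$ are the products of $c$ with the corresponding elements of $\mathcal G$. Any order below $S$ implies order $S$, because the slopes are bounded.

Put $\vartheta=\vartheta_2$ in case (i) and $\vartheta=\vartheta_{S+1}$ in case (ii). Lemma 6 yields
$$F_t(y;b)-V_t(b)\ge\kappa\,\vartheta\big(\operatorname{dist}(y,\operatorname{argmin}F_t(\cdot\,;b))\big)\tag{12}$$
for all $t$ and all $b\in\mathcal B_t$ with $V_t(b)<\infty$. In case (i), the minimiser is unique.

Let $x$ be a feasible policy. Its residual right-hand sides are
$$b_t=b(z_2,\dots,z_t,\cdot)-\sum_{j<t}A_jx_j\in\mathcal B_t.$$
We have $Q_T(b_T-A_Tx_T)=0$ and
$$\mathbb E[V_{t+1}(b_{t+1})\mid z_2,\dots,z_t]=Q_t(b_t-A_tx_t).$$
Backward induction, with the linear lower bound from the appendix, shows that all these terms are integrable. Telescoping gives
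$$\mathbb E\,c^\top x=V_1(b)+\sum_t\mathbb E\big[F_t(x_t;b_t)-V_t(b_t)\big].\tag{13}$$

Define $x^*$ recursively. Let $b_t^*$ be the residual generated by $x_1^*,\dots,x_{t-1}^*$, and let $x_t^*$ be the projection of $x_t$ onto $\operatorname{argmin}F_t(\cdot\,;b_t^*)$. This is a measurable choice [RoW98, Chapter 14]. At each step $V_t(b_t^*)<\infty$ almost surely, because the minimum at the preceding step was finite. In particular, $Ax^*\ge b(z)$ almost surely.

Let $r_t$ be the distance from $x_t$ to $\operatorname{argmin}F_t(\cdot\,;b_t)$. Lemmas 2 and 3(iii) give
$$\|x_t-x_t^*\|\le r_t+C\sum_{j<t}\|x_j-x_j^*\|.$$
Hence $\|x-x^*\|\le C'\max_tr_t$. By (12) and (13),
$$\mathbb E\,c^\top x-V_1(b)\ge\kappa'\,\mathbb E\,\vartheta(\|x-x^*\|).$$
So $x^*$ is integrable. Applying (13) to $x^*$ shows that it is optimal and that $v^*=V_1(b)$. In case (i), $x^*$ does not depend on $x$, and the inequality proves uniqueness.

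The same argument with $x_1$ held fixed shows that $F=F_1(\cdot\,;b)$. Part (iii) now follows from Lemma 6(iii). ∎

## 3 CVaR based models

For $0<\alpha\le1$ and integrable $Y$, recall the representations [RU02, FS11]
$$\operatorname{CVaR}_\alpha(Y)=\inf_\eta\Big\{\eta+\frac1\alpha\mathbb E(Y-\eta)_+\Big\}=\max\Big\{\frac1\alpha\mathbb E\,\zeta Y\ \Big|\ 0\le\zeta\le1,\ \mathbb E\zeta=\alpha\Big\}.$$
The infimum is attained if $\alpha<1$, and $\operatorname{CVaR}_1=\mathbb E$. A probability measure $\nu$ on $(0,1]$ defines a distortion risk measure and its distortion function by
$$\rho_\nu=\int\operatorname{CVaR}_\alpha\,\nu(d\alpha),\qquad g_\nu(u)=\int\min\{1,u/\alpha\}\,\nu(d\alpha).$$

**Corollary 7.** *Let $\nu$ have finite support, and replace the objective in (1) by $\rho_\nu(c^\top x)$. Assume A1–A3.*

*(i) Suppose that $c_1$ lies outside a finite union of hyperplanes determined by $A$, $c_2,\dots,c_T$ and $\nu$. Then the optimal first-stage decision $x_1^*$ is unique, and the excess cost of every feasible policy is at least $\kappa\,\vartheta_2(\|x_1-x_1^*\|)$.*

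*(ii) Under A4, the error bound of Theorem 1(ii) holds for every $c$.*

*Proof.* Put $Y=\sum_{t\ge2}c_t^\top x_t$. For each atom $\alpha_i<1$ of $\nu$, with weight $\nu_i$, add a first-stage variable $\eta_i$ and a last-stage variable $u_i$. Impose $u_i\ge0$ and $u_i+\eta_i\ge Y$, and use the cost
$$c_1^\top x_1+\nu(\{1\})Y+\sum\nu_i(\eta_i+u_i/\alpha_i).$$
This is an equivalent problem of the form (1). On the recession cone, its cost is at least $c^\top x+\sum\nu_i(1/\alpha_i-1)u_i$. A nonpositive cost therefore forces $x=0$ and $u=0$, and then $\eta=0$. So A1 holds, and Theorem 1 gives (ii).

The new matrix does not involve $c_1$. For a first-stage test vector whose $x_1$-part $e$ is nonzero, each critical slope equals $c_1^\top e$ plus a number independent of $c_1$. Exclude the hyperplanes on which one of these slopes vanishes. Then (13) and Lemma 6(i), applied to the projection $(x_1,\eta)\mapsto x_1$, give (i). ∎

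Nested risk measures are not covered by this argument.

### 3.1 Distortion and convex risk measures

For two stages, the hyperplanes can be chosen independently of the risk measure. Let $T=2$, write $x$ for the first-stage decision, and put
$$\varphi(v)=\min\{c_2^\top y\mid A_2y\ge v\}.$$
On its domain, $\varphi(v)=\max_id_i^\top v$, where the $d_i$ are the vertices of $\{d\ge0\mid A_2^\top d=c_2\}$. Define
$$Y_x=\max_id_i^\top(b-A_1x),\qquad X=\{x\mid\varphi(b-A_1x)<\infty\text{ almost surely}\}.$$
For a risk measure $\rho$, let $F_\rho(x)=c_1^\top x+\rho(Y_x)$ on $X$ and $F_\rho=\infty$ elsewhere. Write $F_\nu$ when $\rho=\rho_\nu$.

By a *convex risk measure* we mean a convex, monotone and translation equivariant functional. We take the underlying probability space to be atomless.

**Theorem 8.** *Let $T=2$ and assume A1–A3. There is a finite set $\mathcal E$ of unit vectors, depending only on $A$ and $c_2$, with the following properties. Put $\Sigma_e=\{(c_1-A_1^\top d_i)^\top e\}_i$.*

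*(i) If $\rho_\nu(\|b\|)<\infty$, then $F_\nu$ is strongly convex near every point $x$ at which it is differentiable and $\nabla F_\nu(x)^\top e\notin\Sigma_e$ for all $e\in\mathcal E$.*

*(ii) Suppose that*
$$0\notin\Sigma_e\quad\text{for all }e\in\mathcal E.\tag{14}$$
*Let $\rho=\rho_\nu$ with $\rho_\nu(\|b\|)<\infty$, or let $\rho$ be any real-valued law-invariant convex risk measure on $L^p$, where $1\le p<\infty$ and $\|b\|\in L^p$. Then $F_\rho$ has a unique minimiser $x^*$, and for some $\kappa>0$,*
$$F_\rho(x)-F_\rho(x^*)\ge\kappa\,\vartheta_2(\|x-x^*\|)\quad\text{for all }x.$$

*Proof.* **Step 1: exchangeability.** For $\alpha<1$, the number $\operatorname{CVaR}_\alpha(\varphi(b))$ is the value of the two-stage program with first-stage variable $\eta$, constraints
$$A_2y\ge b,\qquad u+\eta\ge c_2^\top y,\qquad u\ge0,$$
and cost $\eta+u/\alpha$. This program satisfies A1, and its matrix does not depend on $\alpha$.

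Let $b,\tilde b$ be integrable random vectors with $\|b-\tilde b\|\le\delta$ almost surely. Apply Lemma 2 with the pair $(b,\tilde b)$ as the noise. The corresponding CVaR objectives are $\delta$-exchangeable for a set that depends only on $A$ and $c_2$. Letting $\alpha\uparrow1$ and integrating against $\nu$ gives the same property for $F_\nu$ and its analogue for $\tilde b$. Let $\mathcal E$ be the test set.

**Step 2: curvature.** Along a line with direction $e$, the random cost $c_1^\top x+Y_x$ has the form
$$f(\tau,z)=\max_i\{h_i(z)+\sigma_i\tau\},\qquad\sigma_i\in\Sigma_e,$$
where the $h_i$ are $L'$-Lipschitz with $L'>0$ independent of the line. Put $\psi(\tau)=\rho_\nu(f(\tau,\cdot))$ and $I=\min\{1,I_{\mu_2}\}$. Let $R$ and $\gamma$ be the diameter and the smallest gap of $\Sigma_e$. We may assume $R>0$. We claim that, almost everywhere,
$$\psi''\ge\frac{\gamma^2D}{8L'R}\;I\Big(g_\nu^{-1}\Big(\frac D{4R}\Big)\Big),\qquad D=\operatorname{dist}(\psi',\Sigma_e).\tag{15}$$

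Let $\zeta_\alpha(\tau)$ be the maximiser in the representation of CVaR that has the form
$$\mathbf 1_{\{f>\eta\}}+\theta\,\mathbf 1_{\{f=\eta\}},\qquad0\le\theta\le1,$$
with $\eta=-\infty$ if $\alpha=1$. It is nondecreasing in $\alpha$. For the midpoint $\lambda$ of a gap of $\Sigma_e$, whose length we denote by $\gamma_\lambda$, put
$$m_\alpha(\tau)=\mathbb E\big[\zeta_\alpha(\tau)\,\mathbf 1_{\{f'(\tau,z)>\lambda\}}\big],\qquad P_\lambda(\tau)=\int\frac{m_\alpha(\tau)}\alpha\,\nu(d\alpha).$$
Both $m_\alpha$ and $\alpha-m_\alpha$ are nondecreasing in $\alpha$. Averaging the slopes of $f$ gives
$$\min\Sigma_e+\sum_\lambda\gamma_\lambda P_\lambda(\tau)\in\partial\psi(\tau).\tag{16}$$

We first show that, for $\tau<\tau'$ and $r=\gamma(\tau'-\tau)/(2L')$,
$$m_\alpha(\tau')-m_\alpha(\tau)\ge r\,I(p)\quad\text{if }0\le p\le\min\{m_\alpha(\tau),\,\alpha-m_\alpha(\tau')\}.\tag{17}$$
Subtract $\lambda\tau$ from $f$; this does not change $\zeta_\alpha$. Write the result as $\max\{f^+,f^-\}$, where $f^+$ collects the slopes above $\lambda$ and $f^-$ those below. In $\tau$, the function $f^+$ increases and $f^-$ decreases at rate at least $\gamma/2$. Let $\eta,\eta'$ be the shifted thresholds at $\tau,\tau'$.

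- If $\eta'\le\eta$, put $B=\{f^+(\tau,\cdot)\ge\max\{f^-(\tau,\cdot),\eta\}\}$. On $B^r$ we have $f^+(\tau',\cdot)>\max\{f^-(\tau',\cdot),\eta'\}$. Hence $m_\alpha(\tau)\le\mu_2(B)\le\mu_2(B^r)\le m_\alpha(\tau')$.
- If $\eta'>\eta$, put $B=\{f^-(\tau',\cdot)\ge\max\{f^+(\tau',\cdot),\eta'\}\}$. On $B^r$ we have $f^-(\tau,\cdot)>\max\{f^+(\tau,\cdot),\eta\}$. Hence $\alpha-m_\alpha(\tau')\le\mu_2(B)\le\mu_2(B^r)\le\alpha-m_\alpha(\tau)$.

In both cases $p\le\mu_2(B)\le\mu_2(B^r)\le1-p$. The nondecreasing function $s\mapsto\mu_2(B^s)$ therefore has derivative at least $I(p)$ almost everywhere on $(0,r)$. This proves (17). In particular, each $P_\lambda$ is nondecreasing in $\tau$.

Now let $\tau$ be a point at which $\psi'$ is differentiable, all $P_\lambda$ are continuous, and $D>0$. The numbers $P_\lambda(\tau)$ are nonincreasing in $\lambda$. Rounding each of them to $0$ or $1$ therefore turns (16) into an element of $\Sigma_e$. Consequently, some $\lambda$ satisfies
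$$\min\{P_\lambda(\tau),\,1-P_\lambda(\tau)\}\ge D/R.$$
For $\tau'$ slightly larger than $\tau$, we also have $1-P_\lambda(\tau')\ge D/(2R)$.

Put $p=g_\nu^{-1}(D/(4R))$, which lies in $(0,\frac12]$. We have
$$P_\lambda(\tau)\le g_\nu(p)+\nu\{\alpha\mid m_\alpha(\tau)\ge p\},$$
so the set on the right has $\nu$-measure at least $D/(4R)$. In the same way, $\{\alpha\mid\alpha-m_\alpha(\tau')\ge p\}$ has measure at least $D/(4R)$. Both sets are upper intervals of $(0,1]$, so one contains the other. By (16) and (17),
$$\psi'(\tau')-\psi'(\tau)\ge\gamma\,\big(P_\lambda(\tau')-P_\lambda(\tau)\big)\ge\gamma\,r\,I(p)\,\frac D{4R}.$$
Letting $\tau'\downarrow\tau$ proves (15).

Since $\rho_\nu\ge\mathbb E$, the function $F_\nu$ has bounded level sets and hence a minimiser. Lemma 6 now proves the theorem for $\rho=\rho_\nu$.

**Step 3: convex risk measures.** A real-valued convex risk measure on $L^p$ is continuous and subdifferentiable, and its subgradients are probability densities [RuS06]. For such a density $\zeta$, the Hardy–Littlewood inequality gives a probability measure $\nu$ on $(0,1]$ with
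$$\sup\{\mathbb E\,\zeta\tilde Y\mid\tilde Y\text{ has the law of }Y\}=\rho_\nu(Y)$$
for all $Y\in L^p$ [FS11, Section 4.5]. If $\zeta\in\partial\rho(Y^*)$, law invariance therefore yields
$$\rho(Y)\ge\rho(Y^*)+\rho_\nu(Y)-\mathbb E\,\zeta Y^*.\tag{18}$$
Taking $Y=Y^*$ shows that $\rho_\nu(Y^*)=\mathbb E\,\zeta Y^*$. Taking $Y^*=0$ shows that $\rho\ge\rho(0)+\mathbb E$, so $F_\rho$ has a minimiser $x^*$.

Now put $Y^*=c_1^\top x^*+Y_{x^*}$. It minimises $\rho$ on the convex set
$$\mathcal C=\{Y\in L^p\mid Y\ge c_1^\top x+Y_x\text{ for some }x\in X\}.$$
By the Moreau–Rockafellar theorem, some $\zeta\in\partial\rho(Y^*)$ satisfies $\mathbb E\,\zeta Y\ge\mathbb E\,\zeta Y^*$ on $\mathcal C$. For the associated $\nu$, we get $\rho_\nu(Y)\ge\mathbb E\,\zeta Y\ge\rho_\nu(Y^*)$ on $\mathcal C$. So $x^*$ also minimises $F_\nu$. By (18),
$$F_\rho(x)-F_\rho(x^*)\ge F_\nu(x)-F_\nu(x^*),$$
and the distortion case applies. ∎

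## 4 Stability

Growth turns estimates for objective values into estimates for exact solutions. For instance, let the first-stage objective of (1) be changed uniformly by a small $\varepsilon$. By Theorem 1, every new solution is within $O(\varepsilon^{1/(S+1)})$ of the old solution set under A4, and within $O(\varepsilon^{1/2})$ under the hypothesis of part (i).

For two-stage distortion models, [CS18] derives the exponent $1/2$ in the Wasserstein distance $W_p$ from an assumption of strong convexity. We can replace that assumption by (14) and obtain the optimal exponent. The comparison of subgradients in the proof follows the idea used for risk-neutral models in [Sh94, RS96].

**Theorem 9.** *Let $T=2$, and assume A1–A3, (14) and $\rho_\nu(\|b\|)<\infty$. Let $x^*$ minimise $F_\nu$. There are $C,\varepsilon_0>0$ with the following property.*

*Let $\tilde b$ be any random vector with $\rho_\nu(\|\tilde b\|)<\infty$, and let $\tilde F_\nu$ be the corresponding objective. Suppose that recourse is relatively complete, in the sense that almost surely*
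$$\{x\mid\varphi(b-A_1x)<\infty\}=\{x\mid\varphi(\tilde b-A_1x)<\infty\}=X.$$
*If $\mathbb P(\|b-\tilde b\|>\delta)\le\varepsilon\le\varepsilon_0$, then every minimiser $\tilde x$ of $\tilde F_\nu$ satisfies*
$$\|\tilde x-x^*\|\le C\big(\delta+g_\nu(\varepsilon)\big).$$

*Proof.* Let $E=\{\|b-\tilde b\|\le\delta\}$. Define $\hat b=\tilde b$ on $E$ and $\hat b=b$ elsewhere, and let $\hat F_\nu$ be its objective. Its domain is again $X$.

Fix $x$, and let $\tilde\zeta_\alpha$ and $\hat\zeta_\alpha$ be the threshold maximisers for $\tilde Y_x$ and $\hat Y_x$, as in Step 2 above. On $E$ they are threshold functions of the same random variable, so their difference has constant sign there. Both have mean $\alpha$. Hence
$$\mathbb E\big[|\tilde\zeta_\alpha-\hat\zeta_\alpha|\,\mathbf 1_E\big]=\big|\mathbb E[(\tilde\zeta_\alpha-\hat\zeta_\alpha)\mathbf 1_{E^c}]\big|\le\varepsilon.$$
Choose the same maximising vertex $d_i$ for both problems on $E$, and put $R_0=\max_i\|A_1^\top d_i\|$. The resulting subgradients of $x\mapsto\rho_\nu(\tilde Y_x)$ and $x\mapsto\rho_\nu(\hat Y_x)$ differ by at most
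$$R_0\int\frac{\min\{3\varepsilon,2\alpha\}}\alpha\,\nu(d\alpha)\le3R_0\,g_\nu(\varepsilon)=:\beta.$$
The difference of these two finite convex functions is therefore $\beta$-Lipschitz. So $\tilde x$ minimises $\hat F_\nu+\beta\|\cdot-\tilde x\|$. It follows that $\tilde x$ minimises $x\mapsto\hat F_\nu(x)-\xi^\top x$ for some $\xi$ with $\|\xi\|\le\beta$.

Choose $\varepsilon_0$ so small that $\beta<\kappa$, with $\kappa$ from Theorem 8(ii). Then $x\mapsto F_\nu(x)-\xi^\top x$ has minimisers, and all of them lie within $\beta/\kappa$ of $x^*$. Since $\|b-\hat b\|\le\delta$, Step 1 of the proof of Theorem 8 and Lemma 3(iii) place $\tilde x$ within $C\delta$ of one of these minimisers. ∎

Suppose now that $g_\nu$ is Lipschitz, as it is for the expectation and for every mean-CVaR model. By Strassen's coupling theorem, Theorem 9 gives local Lipschitz stability in the Prokhorov distance between the laws of $b$ and $\tilde b$.

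For an optimal $W_p$-coupling, Markov's inequality allows $\varepsilon=(W_p/\delta)^p$. The choice $\delta=W_p^{p/(p+1)}$ gives
$$\|\tilde x-x^*\|\le C\,W_p^{\,p/(p+1)}$$
for small $W_p$.

This exponent cannot be improved. Minimise $\mathbb E|z-x|$ with $z$ uniform on $[-\frac12,\frac12]$, and move the mass of $[0,\delta]$ to the point $\delta$. Then $\delta$ becomes a solution, while $W_p\le\delta^{(p+1)/p}$.

## 5 Appendix

### Properties of the recursion

A1 persists under small changes of $c$. By Farkas' lemma, every vector near $c$ is therefore of the form $A^\top\pi$ with $\pi\ge0$.

If $\pi\ge0$ and $A_j^\top\pi=c_j$ for all $j>t$, backward induction gives $Q_t(b)\ge\pi^\top\mathbb Eb$. If also $A_t^\top\pi=c_t$, then $V_t(b)\ge\pi^\top\mathbb Eb$. Perturbing each coordinate of $c_t$ in both directions gives
$$F_t(y;b)\ge\epsilon\|y\|-C\|\mathbb Eb\|$$
for some $\epsilon>0$.

Convexity is preserved at each step of the recursion. So is lower semicontinuity with respect to uniform convergence of $b$: for $V_t$ by the last bound, and for $Q_{t-1}$ by Fatou's lemma. The map $z_t\mapsto b(z_t,\cdot)$ is continuous for uniform convergence. Hence all integrands used above are lower semicontinuous, and in particular Borel.

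### Distributions satisfying A3 and A4

Let $U\subset\mathbb R^s$ be bounded, open and convex. The relative isoperimetric inequality [Ma11] bounds the Lebesgue boundary measure of $B$ inside $U$ from below by
$$c_U\min\{|B\cap U|,\,|U\setminus B|\}^{1-1/s}.$$
This gives A4 for densities that are bounded above and below on $U$ and vanish elsewhere.

Next, let $\mu$ be concentrated on a connected open set $\Omega$, with a density that is locally bounded away from zero there. Suppose that $p\le\mu(B_k)\le1-p$ and $\mu^+(B_k)\to0$. On every ball $U$ with closure in $\Omega$, the minimum displayed above then tends to zero.

Along a subsequence, either $|B_k\cap U|\to0$ or $|U\setminus B_k|\to0$ on one fixed ball. The same alternative passes to overlapping balls, and by connectedness to all such balls. By absolute continuity, $\mu(B_k)$ tends to $0$ or $1$. This contradiction proves A3.
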